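\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\starM}{\star_M}
\newcommand{\On}{\mathrm{O}_{n_3}(\bbR)}
\DeclareMathOperator{\spann}{span}

\title{Gram Tensors, Tube Length, and the Limits of $M$-SOS Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An $M$-SOS certificate folds a basis of the forms of degree $d$ into $n$ tubes of length $n_3$ and replaces the Gram matrix by a $\starM$-positive semidefinite tensor, where $M$ is real orthogonal. We study how far such certificates reach in the absence of symmetry. If the basis may be chosen freely, the $M$-SOS cone can have nonempty interior exactly when $n_3\binom{n+1}{2}$ is at least the dimension of the space of forms of degree $2d$. For fixed $d\ge2$ and many variables, this means $n_3<\frac12\binom{2d}{d}$. We then compare the $M$-SOS and SOS bounds on the sphere, for fixed $d$ and $n_3\ge2$ and many variables. On a Gaussian random form, with high probability, every basis fixed in advance loses a factor of at least $\sqrt{n_3}/5$, even if $M$ is optimized for the form. A reordering of the monomials loses at most $65\sqrt{n_3}$, provided that $n_3\le\binom{2d}{d}/(800d^2)$. On the worst form of mean zero, the loss is at least linear in the number of variables.
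\end{abstract}

\maketitle

\section{Introduction}

Third-order tensors can be multiplied, transposed and factored much like matrices once their tubes are made into a ring. The $t$-product \cite{KM} does this with the discrete Fourier transform, and the $\starM$-product \cite{KKA} does it with an arbitrary invertible matrix $M$. In both cases, an operation on an $n\times n\times n_3$ tensor splits into $n_3$ independent operations on $n\times n$ matrices.

Dunbar and Newman \cite{DN} carried this splitting over to semidefinite programming. One of their applications concerns sums of squares (SOS), the standard tractable certificates of polynomial nonnegativity \cite{Las,Par}. They fold the vector of $N=nn_3$ monomials into tubes and call a polynomial \emph{$M$-SOS} if it has a $\starM$-positive semidefinite Gram tensor. One semidefinite constraint of size $N$ thus becomes $n_3$ constraints of size $N/n_3$. They show that nothing is lost for quadratic forms that are invariant under a multiplicity-free, totally real representation acting on the tubes, when $M$ is adapted to that representation \cite[Theorem 5.2]{DN}.

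For quadratic forms some such hypothesis is unavoidable. Their Gram matrices are unique, so for fixed $M$ and $n_3\ge2$ the $M$-SOS quadratic forms lie in a proper subspace. In higher degree a form has many Gram matrices, and one of them may split even though the form has no symmetry. This raises two questions. How many slices can a Gram tensor have before the certified forms shrink to a set of measure zero? And how much accuracy do the slices cost?

\subsection{Our Contributions}

We work with forms of degree $2d$ in $k$ variables and real orthogonal $M$, and we allow any basis of the forms of degree $d$ to be folded. The lower bounds hold for every basis, including the monomial vector of \cite{DN}. The constructions use the freedom to choose the basis, which cannot be dispensed with in general (Example~\ref{ex:binary}).

\begin{itemize}
\item We find the exact threshold in every format. Some basis gives an $M$-SOS cone with nonempty interior if and only if a Gram tensor has at least as many free entries as a form has coefficients (Theorem~\ref{thm:threshold}). For fixed $d\ge2$ and large $k$, up to $\frac12\binom{2d}{d}-1$ slices are possible. For fixed $k$, slices of size $2^k-1$ suffice however large the degree is. Both statements are subject to $N=nn_3$.

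\item We prove two lower bounds on the ratio between the $M$-SOS and SOS bounds on the sphere, for fixed $d$ and $n_3\ge2$ and large $k$. The ratio is at least $\sqrt{n_3}/5$ with high probability on a Gaussian form (Theorem~\ref{thm:random}), and at least a constant times $k$ on some form of mean zero (Theorem~\ref{thm:worst}). The basis is fixed first, but $M$ may be chosen after the form is known. The bounds therefore also limit the outer optimization over $M$ proposed in the conclusions of \cite{DN}, when it is applied to $M$-SOS.

\item We show that the order $\sqrt{n_3}$ is attained. For $n_3\le\binom{2d}{d}/(800d^2)$ and large $k$, a reordering of the monomials with $M=I$ gives a finite bound for every form, and a ratio of at most $65\sqrt{n_3}$ with high probability on a Gaussian form (Theorem~\ref{thm:upper}).
\end{itemize}

\subsection{Related Work}

The closest work is \cite[Section 5.1]{DN}, together with the block circulant certificates of \cite{ZHH,MKY} for the $t$-product. The equivariance theory of \cite{DN} has since been extended to noncommutative tube algebras \cite{Hoy}. The usual routes to block diagonal Gram matrices exploit symmetry \cite{GP} or sparsity \cite{WML} of the polynomial. Scaled diagonally dominant certificates \cite{AM} need neither, but they use many overlapping blocks, whereas the slice sizes of a Gram tensor add up to exactly $N$. We know of no earlier threshold or accuracy bound for Gram tensors of unstructured forms.

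Averkov \cite{Ave} proved that the SOS cone has no exact description by semidefinite constraints of size less than $N$. That result does not measure the loss. Song and Parrilo \cite{SP} bound the loss when the cone of positive semidefinite matrices is approximated by smaller blocks, and our use of Gaussian matrices compressed to subspaces follows theirs. The order of the ordinary SOS bound on random forms is known \cite{HSS,BGL}, and our comparison with the uniform measure on the sphere is modeled on those papers. The absolute constants in our estimates come from the matrix concentration inequality of \cite{BBvH}.

Boij and Conca \cite{BC} study the dimension of the square of a single space of forms. They observe that a generic space can fall short of the parameter count, so the absence of exceptions in Theorem~\ref{thm:threshold} is not automatic. We borrow their reduction to strongly stable spaces in Appendix~\ref{app:two}. Stratifying quadratic relations by rank is a familiar device, used for squares of random codes in \cite{CCMZ}.

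\subsection{Organization}
Section~\ref{sec:notation} defines the cones and collects the tools we cite. Section~\ref{sec:threshold} proves the threshold. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the matching construction. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Background}\label{sec:notation}

Let $k\ge2$ and $d\ge1$, and write $[m]=\{1,\dots,m\}$. Let $R_j$ be the space of real forms of degree $j$ in $x_1,\dots,x_k$, and set
\[
N=\dim R_d=\binom{k+d-1}{d},\qquad D=\dim R_{2d}=\binom{k+2d-1}{2d},\qquad B=\binom{2d}{d}.
\]
Throughout, $N=nn_3$ for positive integers $n$ and $n_3$. For fixed $d$,
\begin{equation}\label{eq:DN}
\frac{D}{N^2}=\frac1B\prod_{i=0}^{d-1}\frac{k+d+i}{k+i}=\frac1B\left(1+\frac{d^2}{k}+O(k^{-2})\right).
\end{equation}
For a space $U$ of forms, $U^2$ is the span of the products of two elements of $U$, and $\Sigma(U)$ is the cone of sums of squares of elements of $U$. We write $|x|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

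\subsection{Gram Tensors}

Fix $M\in\On$. For a tensor $\cA$ with tubes of length $n_3$, let $\widehat\cA=\cA\times_3M$ be the result of applying $M$ to each tube. The product $\cA\starM\cB$ is the tensor whose transform has frontal slices $\widehat\cA_{:,:,\ell}\widehat\cB_{:,:,\ell}$. A tensor $\cQ\in\bbR^{n\times n\times n_3}$ with symmetric frontal slices is $\starM$-positive semidefinite, written $\cQ\succeq_M0$, exactly when every $\widehat\cQ_{:,:,\ell}$ is positive semidefinite \cite[Proposition 3.3]{DN}.

\begin{defn}[$M$-SOS Cone]
Let $\xi$ be an ordered basis of $R_d$, and let $\cX$ be the $n\times1\times n_3$ array with $\cX_{i,1,j}=\xi_{(i-1)n_3+j}$. Using the entrywise inner product of tensors, set
\[
\Sigma_{\xi,M}=\{\langle\cX,\cQ\starM\cX\rangle\mid\cQ\succeq_M0\}\subseteq R_{2d}.
\]
\end{defn}

Taking the monomials in lexicographic order and setting $x_1=1$ recovers \cite[Definition 5.1]{DN} in $k-1$ variables. For nonzero $m\in\bbR^{n_3}$, define the $n$-dimensional space
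\[
U(m)=\spann\Big\{\textstyle\sum_jm_j\cX_{i,1,j}\;\Big\vert\; i\in[n]\Big\}\subseteq R_d.
\]
Since $M$ is orthogonal, $\langle\cX,\cQ\starM\cX\rangle=\sum_\ell\widehat\cX_{:,1,\ell}^\top\widehat\cQ_{:,:,\ell}\widehat\cX_{:,1,\ell}$. Hence
\begin{equation}\label{eq:blocks}
\Sigma_{\xi,M}=\Sigma(U_1)+\dots+\Sigma(U_{n_3}),\qquad U_\ell=U(M_{\ell,:}).
\end{equation}

Let $\omega=|x|^{2d}$. For $f\in R_{2d}$, define
\[
\lambda(f)=\inf\{\lambda\mid f+\lambda\omega\in\Sigma(R_d)\},\qquad
\lambda_{\xi,M}(f)=\inf\{\lambda\mid f+\lambda\omega\in\Sigma_{\xi,M}\},
\]
with $\inf\emptyset=\infty$. Then $-\lambda(f)$ and $-\lambda_{\xi,M}(f)$ are the SOS and $M$-SOS lower bounds for $f$ on the unit sphere of $\bbR^k$. We denote the mean of $f$ on that sphere by $\overline f$.

\subsection{The Bombieri Inner Product}

Give $R_j$ the inner product in which the forms $e_\alpha=\sqrt{j!/\alpha!}\,x^\alpha$ are orthonormal, and extend it to a Hermitian inner product on $R_j\otimes\bbC$. The norm $\|g\|$ is the Frobenius norm of the symmetric tensor of $g$, so it is invariant under rotations. We identify forms with their coordinate vectors. Let $e$ be the vector of the $e_\alpha$ of degree $d$, so that $e^\top e=\omega$.

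List the $2d$ variables of a monomial $x^\nu$ and choose $d$ of the positions uniformly at random. We call the resulting factorization $x^\nu=x^\alpha x^\beta$ a \emph{random split}, and we write $\pi(\alpha,\beta)=\nu!/(B\,\alpha!\,\beta!)$ for its probability. Then
\begin{equation}\label{eq:split}
e_\alpha e_\beta=\sqrt{\pi(\alpha,\beta)}\,e_{\alpha+\beta},\qquad\sum_{\alpha+\beta=\nu}\pi(\alpha,\beta)=1.
\end{equation}
It follows that $\|e^\top Qe\|\le\|Q\|_F$ for every $N\times N$ matrix $Q$. It also follows that the matrix $H_f$ with entries $\langle f,e_\alpha e_\beta\rangle$ satisfies $e^\top H_fe=f$ and $\|H_f\|_F=\|f\|$.

We use three more standard facts. If $z$ is uniform on the unit sphere of $\bbC^k$, integrating monomials gives
\begin{equation}\label{eq:complex}
\|g\|^2=\dim R_j\cdot\bbE|g(z)|^2\qquad\text{for }g\in R_j\otimes\bbC.
\end{equation}
Bombieri's inequality \cite{BBEM} states that
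\begin{equation}\label{eq:bombieri}
\|gh\|^2\ge\|g\|^2\|h\|^2/B\qquad\text{for }g,h\in R_d.
\end{equation}
Finally, under the standard Gaussian measure on $\bbR^k$, the top Hermite component of $g\in R_d$ has second moment $d!\,\|g\|^2$. Passing to polar coordinates gives
\begin{equation}\label{eq:real}
\overline{g^2}\ge\mu\|g\|^2,\qquad\mu=\frac{d!}{k(k+2)\cdots(k+2d-2)}.
\end{equation}
For fixed $d$ we have $\mu N\to1$ as $k\to\infty$.

\subsection{Gaussian Matrices and Sign Patterns}

The first result below combines the bound on $\bbE\|X\|_2$ from \cite{BBvH} with Gaussian concentration for the $v$-Lipschitz function $\|X\|_2$.

\begin{theorem}[Bandeira, Boedihardjo and van Handel]\label{thm:bbvh}
Let $X$ be a real symmetric $N\times N$ matrix that depends linearly on a standard Gaussian vector $y$. Suppose that $\|\bbE X^2\|_2\le\sigma^2$ and that $\|X\|_F\le v|y|$ for all $y$. There is an absolute constant $C$ such that, for all $t\ge0$,
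\[
\Pr\left(\|X\|_2>2\sigma+C\sqrt{v\sigma}\,(\log N)^{3/4}+vt\right)\le\exp(-t^2/2).
\]
\end{theorem}

\begin{theorem}[Warren \cite{War}; see also \cite{PR}]\label{thm:warren}
A list of $s$ real polynomials of degree at most $\delta\ge1$ in $p$ variables realizes at most $(Cs\delta)^p$ sign patterns in $\{-,0,+\}^s$, where $C$ is an absolute constant.
\end{theorem}

\section{The Threshold for Full-Dimensional $M$-SOS Cones}\label{sec:threshold}

The cone \eqref{eq:blocks} has empty interior exactly when some nonzero functional $\phi$ on $R_{2d}$ vanishes on every $U_\ell^2$. Equivalently, every $U_\ell$ is isotropic for the bilinear form $(g,h)\mapsto\phi(gh)$. Bilinear forms of low rank have many isotropic subspaces, so we must show that few functionals have low rank.

\subsection{Two Dimension Counts}

\begin{lemma}[Squares of Subspaces]\label{lem:square}
Every subspace $W\subseteq R_d\otimes\bbC$ of dimension $w$ satisfies $\dim W^2\ge Dw^2/N^2$.
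\end{lemma}

\begin{proof}
Let $u_1,\dots,u_w$ be an orthonormal basis of $W$. By \eqref{eq:split}, the multiplication map $W\otimes W\to W^2$ has operator norm at most one. Its rank is therefore at least its squared Frobenius norm. By \eqref{eq:complex},
\[
\dim W^2\ge\sum_{i,j}\|u_iu_j\|^2=D\,\bbE\Big(\sum_i|u_i(z)|^2\Big)^2\ge D\Big(\bbE\sum_i|u_i(z)|^2\Big)^2=\frac{Dw^2}{N^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Isotropic Tuples]\label{lem:isotropic}
Fix a symmetric bilinear form of rank $r\ge1$ on $\bbC^N$, and let $s=\min(n,\lceil r/2\rceil)$. The $n$-tuples of vectors that span an isotropic subspace form a variety of codimension $s(2n-s+1)/2$ in $(\bbC^N)^n$.
\end{lemma}

\begin{proof}
After taking the quotient by the kernel, we may assume that the form is nondegenerate on $\bbC^r$. Isotropic $j$-planes exist for $j\le r/2$ and form a variety of dimension $j(r-j)-\binom{j+1}{2}$. For $j\le\min(n,r/2)$, the tuples that span such a plane therefore have codimension
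\[
\psi(j)=(n-j)(r-j)+\binom{j+1}{2}.
\]
In this range $\psi(j)-\psi(j-1)=3j-n-r-1<0$, so the minimum occurs at $j=\min(n,\lfloor r/2\rfloor)$. If $r\ge2n$, it is $\binom{n+1}{2}$. Otherwise $r=2s$ and $j=s$, or $r=2s-1$ and $j=s-1$. Both cases give $s(2n-s+1)/2$.
\end{proof}

\subsection{The Threshold}

\begin{theorem}[Exact Threshold]\label{thm:threshold}
Let $k\ge2$, $d\ge1$ and $N=nn_3$, and fix $M\in\On$. There is a basis $\xi$ of $R_d$ for which $\Sigma_{\xi,M}$ has nonempty interior in $R_{2d}$ if and only if
\begin{equation}\label{eq:count}
n_3\binom{n+1}{2}\ge D.
\end{equation}
In that case, almost every basis has this property.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$: The cone is a linear image of a subset of a space of dimension $n_3\binom{n+1}{2}$.

$(\Longleftarrow)$: The case $n_3=1$ is clear, so let $n_3\ge2$. A surjective linear map is open, so it suffices to show that $U_1^2+\dots+U_{n_3}^2=R_{2d}$ for almost every $\xi$. The space $U_\ell$ is spanned by the forms $u_{i,\ell}=\widehat\cX_{i,1,\ell}$, and the tuple $u=(u_{i,\ell})$ is an invertible linear function of $\xi$. Call $u$ \emph{bad} if the products $u_{i,\ell}u_{j,\ell}$ do not span. Bad tuples are cut out by real polynomials. It is therefore enough to show that they form a proper subvariety of $(R_d\otimes\bbC)^N$, a space of dimension $N^2$. We work over $\bbC$ from now on.

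For $r\ge1$, let $Z_r$ be the set of functionals $\phi$ on $R_{2d}\otimes\bbC$ for which $(g,h)\mapsto\phi(gh)$ has rank $r$. Let $\phi$ be a smooth point of $Z_r$, and let $W$ be the kernel of its bilinear form. Along a smooth curve $\phi_t$ in $Z_r$ through $\phi$, any $g,h\in W$ extend smoothly to kernel vectors $g_t,h_t$. Differentiating $\phi_t(g_th_t)=0$ shows that the tangent vector of the curve vanishes on $gh$. So all tangent vectors vanish on $W^2$, and
\begin{equation}\label{eq:tangent}
\dim Z_r\le D-\min\{\dim W^2\mid\dim W=N-r\}.
\end{equation}

A tuple $u$ is bad exactly when there are $r\ge1$ and $\phi\in Z_r$ for which all $U_\ell$ are isotropic. Let $s=\min(n,\lceil r/2\rceil)$. By Lemma~\ref{lem:isotropic}, the pairs $(\phi,u)$ of this kind form a set of dimension at most
\[
\dim Z_r+N^2-n_3s(2n-s+1)/2.
\]
Projecting to $u$ lowers the dimension by at least one, because $\phi$ can be rescaled. It thus remains to prove, for every $r$, that
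\begin{equation}\label{eq:goal}
\dim Z_r\le n_3s(2n-s+1)/2.
\end{equation}

If $s=n$, this follows from $\dim Z_r\le D$ and \eqref{eq:count}. If $s<n$, then $r\le2s<N$. Condition \eqref{eq:count} reads $D\le N(n+1)/2$, so \eqref{eq:tangent} and Lemma~\ref{lem:square} give
\[
\dim Z_r\le D\left(1-\Big(1-\frac{2s}{N}\Big)^2\right)\le2s(n+1)\Big(1-\frac sN\Big).
\]
Hence \eqref{eq:goal} holds if $4(n+1)(1-s/N)\le n_3(2n-s+1)$. Both sides are affine in $s$, so we check the endpoints. At $s=n$ the inequality is $4(1-1/n_3)\le n_3$, which always holds. At $s=0$ it is $4(n+1)\le n_3(2n+1)$, which holds for $n_3\ge3$. The verification of \eqref{eq:goal} for $n_3=2$ is in Appendix~\ref{app:two}.
\end{proof}

\begin{corollary}\label{cor:regimes}
Call a factorization $N=nn_3$ \emph{attainable} if $\Sigma_{\xi,M}$ has nonempty interior for some $\xi$ and $M$.
\begin{enumerate}
\item For fixed $d\ge2$ and all large $k$, it is attainable if and only if $n_3\le\frac12\binom{2d}{d}-1$.
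\item It is attainable whenever $n\ge2^k-1$. For fixed $k$ and all large $d$, this condition is also necessary.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{eq:count} is equivalent to $1/n_3\ge2D/N^2-1/N$. For $d\ge2$ we have $1/N=O(k^{-2})$, so by \eqref{eq:DN} the right side tends to $2/B$ strictly from above. As $B$ is even, this proves (1). Condition \eqref{eq:count} is also equivalent to $n+1\ge2D/N=2\prod_{i=1}^{k-1}\frac{2d+i}{d+i}$. The right side increases to $2^k$ as $d\to\infty$, which proves (2).
\end{proof}

\begin{remark}\label{rem:beyond}
Varying $M$ adds only $\binom{n_3}{2}$ parameters. If $d\ge2$ and $n_3\ge B/2$ are fixed, then $D-n_3\binom{n+1}{2}\to\infty$ by \eqref{eq:DN}. So for large $k$ and any fixed basis, almost every $f$ has $\lambda_{\xi,M}(f)=\infty$ for all $M$ at once.
\end{remark}

\begin{example}
In many variables, forms of degree $4$, $6$, $8$ and $10$ allow up to $2$, $9$, $34$ and $125$ slices. For sextics in $16$ variables, $N=816$ and $D=54264$, so six slices of size $136$ certify an open set of forms. For ternary forms of degree $40$, $N=231$ and $D=861$, so $33$ slices of size $7$ do.
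\end{example}

\begin{example}[The basis matters]\label{ex:binary}
Let $k=2$, set $x_1=1$ and $x_2=t$, and take $\xi=(1,t,\dots,t^d)$ as in \cite{DN}. Then $U(m)$ is a fixed polynomial times $\spann\{1,t^{n_3},\dots,t^{(n-1)n_3}\}$, so $\dim U(m)^2=2n-1$. Thus $\Sigma_{\xi,M}$ has dimension at most $2N-n_3$, while $D=2N-1$. With this basis the interior is empty for every $M$ and every $n_3\ge2$. With a generic basis it is nonempty whenever $n\ge3$.
\end{example}

\section{Lower Bounds for Every Basis and Every Transform}\label{sec:lower}

In this section and the next, $d$ and $n_3$ are fixed and $k\to\infty$ through values for which $n_3$ divides $N$, such as the multiples of $d!\,n_3$. Implied constants may depend on $d$ and $n_3$, but not on the basis. A \emph{Gaussian form} is $f=\sum_\nu f_\nu e_\nu\in R_{2d}$ with independent standard normal coefficients. ``With high probability'' means with probability tending to one. We put
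\[
\theta=\sqrt{D/N}=(1+o(1))\sqrt{N/B}.
\]

\subsection{Compressing to a Slice}

Let $P(m)$ be the orthogonal projection of $R_d$ onto $U(m)$. The first lemma lets us treat all transforms at once, however badly conditioned the basis is.

\begin{lemma}[A Small Net]\label{lem:net}
For every basis $\xi$ there is a set $\mathcal N$ of $N^{O(1)}$ orthogonal projections of rank $n$ such that every $P(m)$ is within $1/N$ of an element of $\mathcal N$ in operator norm.
\end{lemma}

\begin{proof}
The forms that span $U(m)$ are the columns of an $N\times n$ matrix $A$, which is linear in $m$ and has rank $n$ for $m\ne0$. Put $\Delta(m)=\det(A^\top A)>0$. Since $P(m)=A(A^\top A)^{-1}A^\top$, the functions
\[
\Delta(m)\left(P(m)_{\alpha,\beta}-j/N^2\right),\qquad j\in\mathbb Z,\quad|j|\le N^2,
\]
are at most $3N^4$ polynomials of degree at most $2n$ in $n_3$ variables. By Theorem~\ref{thm:warren} they realize $N^{O(1)}$ sign patterns. If nonzero $m$ and $m'$ give the same pattern, then the entries of $P(m)$ and $P(m')$ differ by at most $N^{-2}$, so $\|P(m)-P(m')\|_2\le1/N$. Choose one projection for each pattern.
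\end{proof}

\begin{lemma}[Variance on a Slice]\label{lem:variance}
If $u_1,\dots,u_n\in R_d$ are orthonormal and $g\in R_d$ has norm one, then
\[
\sum_{i=1}^n\|gu_i\|^2\le\frac DN-\frac{N-n}{B}=(1+o(1))\frac{\theta^2}{n_3}.
\]
\end{lemma}

\begin{proof}
Extend to an orthonormal basis $u_1,\dots,u_N$. On the complex unit sphere $\sum_{i=1}^N|u_i(z)|^2=1$, so \eqref{eq:complex} gives $\sum_{i=1}^N\|gu_i\|^2=D\,\bbE|g(z)|^2=D/N$. By \eqref{eq:bombieri}, each of the last $N-n$ terms is at least $1/B$. The asymptotic formula follows from \eqref{eq:DN}.
\end{proof}

\subsection{Random Forms}

\begin{theorem}[Loss on a Gaussian Form]\label{thm:random}
Fix $d\ge1$ and $n_3\ge1$. Let $\xi$ be any basis of $R_d$, and let $f$ be a Gaussian form drawn independently of $\xi$. With high probability as $k\to\infty$,
\begin{equation}\label{eq:randombounds}
\left(\tfrac12-o(1)\right)\theta\le\lambda(f)\le(2+o(1))\theta
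\qquad\text{and}\qquad
\inf_{M\in\On}\lambda_{\xi,M}(f)\ge\left(\tfrac12-o(1)\right)\sqrt{n_3}\,\theta.
\end{equation}
In particular, with high probability $\lambda_{\xi,M}(f)\ge\frac15\sqrt{n_3}\,\lambda(f)$ for all $M\in\On$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto a space with orthonormal basis $u_1,\dots,u_n$, and let $X=PH_fP$. Then $\|X\|_F\le\|f\|$. For a unit vector $g$ in the range of $P$,
\[
g^\top(\bbE X^2)g=\sum_{i=1}^n\bbE\langle f,gu_i\rangle^2=\sum_{i=1}^n\|gu_i\|^2.
\]
Apply Lemma~\ref{lem:variance} and Theorem~\ref{thm:bbvh} with $v=1$ and $t=\log N$. Outside an event of probability $\exp(-(\log N)^2/2)$,
\begin{equation}\label{eq:compression}
\|PH_fP\|_2\le(2+o(1))\,\theta/\sqrt{n_3}.
\end{equation}
The case $n_3=1$ gives $\|H_f\|_2\le(2+o(1))\theta$. Since $f+\lambda\omega=e^\top(H_f+\lambda I)e$, this proves the upper bound on $\lambda(f)$.

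By a union bound, with high probability \eqref{eq:compression} holds on the whole net of Lemma~\ref{lem:net}. Moving $P$ by $1/N$ changes $\|PH_fP\|_2$ by at most $2\|H_f\|_2/N$. So with high probability \eqref{eq:compression} holds for every $P(m)$. Together with \eqref{eq:real}, this gives a number $L=(2+o(1))N\theta/\sqrt{n_3}$ such that
\begin{equation}\label{eq:dual}
\langle f,g^2\rangle=g^\top H_fg\le L\,\overline{g^2}\qquad\text{for all }m\ne0\text{ and all }g\in U(m).
\end{equation}

Suppose that $f+\lambda\omega\in\Sigma_{\xi,M}$ for some $M$. Its mean $\tau=\lambda+\overline f$ is nonnegative. Summing \eqref{eq:dual} over the squares in \eqref{eq:blocks} yields $\|f\|^2+\lambda\langle f,\omega\rangle\le L\tau$, that is,
\[
\|f\|^2-\overline f\,\langle f,\omega\rangle\le\tau\,(L-\langle f,\omega\rangle).
\]
The variable $\overline f$ is an average of the standard normal variables $f(a)$ with $|a|=1$, so its variance is at most one. The variance of $\langle f,\omega\rangle$ is $\|\omega\|^2\le\|I\|_F^2=N$. With high probability, therefore,
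\[
|\overline f|\le\log N,\qquad|\langle f,\omega\rangle|\le\sqrt N\log N,\qquad\|f\|^2=(1+o(1))D.
\]
As $L$ has order $N^{3/2}$ and $D$ has order $N^2$, we get $\tau\ge(1-o(1))D/L=(\frac12-o(1))\sqrt{n_3}\,\theta$. The same bound holds for $\lambda=\tau-\overline f$. This proves the last inequality in \eqref{eq:randombounds}, and the case $n_3=1$ gives the first.
\end{proof}

\subsection{The Worst Case}

The factor in Theorem~\ref{thm:random} does not depend on $k$. In the worst case the loss grows with $k$, already for two slices and for a power of a linear form.

\begin{theorem}[Unbounded Loss]\label{thm:worst}
Fix $d\ge1$ and $n_3\ge2$. There is $c=c(d,n_3)>0$ with the following property. For all large $k$ and every basis $\xi$ of $R_d$, there is a form $f=(a^\top x)^{2d}-\kappa\omega$, with $|a|=1$ and $\overline f=0$, such that $\lambda(f)=\kappa>0$ and
\[
\lambda_{\xi,M}(f)\ge c\,k\,\lambda(f)\qquad\text{for all }M\in\On.
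\]
\end{theorem}

\begin{proof}
We first choose $a$. For $|a|=1$, the form $p_a=(a^\top x)^d$ has norm one and satisfies $\langle g,p_a\rangle=g(a)$ for $g\in R_d$. Also $\|p_a-p_b\|\le d|a-b|$ for unit vectors $a$ and $b$. Let $P\in\mathcal N$, and let $u_{n+1},\dots,u_N$ be an orthonormal basis of its kernel. The function
\[
F_P(a)=\|(I-P)p_a\|^2=\sum_{i>n}u_i(a)^2
\]
is $2d$-Lipschitz on the sphere. By \eqref{eq:real}, its mean is at least $\mu(N-n)\ge\frac12-o(1)$. By concentration of measure on the sphere, the set where $F_P<\frac13$ has measure exponentially small in $k$. Since $\mathcal N$ has polynomial size, some $a$ has $F_P(a)\ge\frac13$ for all $P\in\mathcal N$. For this $a$ and large $k$,
\begin{equation}\label{eq:far}
\|g-p_a\|\ge\tfrac1{\sqrt3}-\tfrac1N\ge\tfrac12\qquad\text{for all }m\ne0\text{ and all }g\in U(m).
\end{equation}

Let $\eta=\delta k^{-(d-1)/(2d)}$, where the constant $\delta\in(0,1]$ is chosen below. We claim that $h=p_a^2+\varepsilon\omega$ lies in no $\Sigma_{\xi,M}$ when $\varepsilon\le\eta^{2d}$. Suppose that it does. Then $\varepsilon\ge0$, because $h$ is nonnegative on $a^\perp$, and so $h(a)\ge1$. By \eqref{eq:blocks}, one summand $\sigma=\sum_iv_i^2\in\Sigma(U_\ell)$ of $h$ has $\sigma(a)\ge1/n_3$. Put $g=\sum_iv_i(a)v_i/\sigma(a)\in U_\ell$. Then $g(a)=1$, and the Cauchy--Schwarz inequality gives $g^2\le\sigma/\sigma(a)\le n_3h$ pointwise.

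Use orthogonal coordinates $x=(t,y)$ with $t=a^\top x$, and write
\[
g=t^d+\sum_{j=1}^dt^{d-j}g_j(y),
\]
where $g_j$ is a form of degree $j$. Below, $C_1$ and $C_2$ depend only on $d$ and $n_3$. For $|y|=1$ and $|t|\le\eta$ we have $g^2\le n_3(1+2^d)\eta^{2d}$. The coefficients of a polynomial of degree $d$ are bounded by a constant times its maximum modulus on $[-1,1]$. Applying this in the variable $t/\eta$ gives $|g_j(y)|\le C_1\eta^j$ for $|y|=1$.

By polarization, each of the at most $k^{j-1}$ fibers of the symmetric tensor of $g_j$ has Euclidean norm at most $C_2\eta^j$. Hence $\|t^{d-j}g_j\|\le\|g_j\|\le C_2k^{(j-1)/2}\eta^j$, and
\[
\|g-p_a\|\le C_2\sum_{j=1}^d\delta^jk^{(j-d)/(2d)}\le C_2d\,\delta.
\]
For $\delta<1/(2C_2d)$ this contradicts \eqref{eq:far}, which proves the claim.

The mean of $p_a^2$ is $\kappa=(2d-1)!!/(k(k+2)\cdots(k+2d-2))\le(2d-1)!!\,k^{-d}$. For $f=p_a^2-\kappa\omega$ we have $\lambda(f)=\kappa$, since $p_a^2$ is a square with zeros on the sphere. The claim gives $\lambda_{\xi,M}(f)\ge\eta^{2d}=\delta^{2d}k^{1-d}$. So $c=\delta^{2d}/(2d-1)!!$ works.
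\end{proof}

\section{A Matching Construction from Reordered Monomials}\label{sec:upper}

If $\xi$ consists of monomials and $M=I$, the slices amount to a coloring of the monomials of degree $d$ with $n_3$ colors, each used $n$ times. Let $q_\nu$ be the probability that the two factors in a random split of $x^\nu$ have the same color. We want $q_\nu$ to be at least of order $1/n_3$ for \emph{every} $\nu$. Coloring the monomials independently at random would leave a constant fraction of the $q_\nu$ equal to zero. We therefore make the random choices on a set whose size does not depend on $k$.

\begin{lemma}[Balanced Coloring]\label{lem:coloring}
Suppose that $2\le n_3\le B/(800d^2)$. For all large $k$, the monomials of degree $d$ can be divided into $n_3$ color classes of size $n$ so that $q_\nu\ge1/(16n_3)$ for every monomial $x^\nu$ of degree $2d$.
\end{lemma}

\begin{proof}
The hypothesis forces $d\ge10$. Let $K=4d^2n_3$, so that $2d\le K\le B\le4^d$. Give the variable $x_i$ the \emph{label} $i\bmod K$. Independently for each set of $d$ distinct labels, assign each of the $n_3$ colors with probability $1/(2n_3)$, and leave the set uncolored with probability $1/2$. A monomial of degree $d$ whose $d$ labels are distinct inherits the status of its label set. Every monomial with a repeated label gets color $1$.

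Call a split \emph{good} if both factors are colored and their colors agree. The probability that a random split of $x^\nu$ is good depends only on the word formed by its $2d$ labels. If that word contains two disjoint pairs of equal labels, then the pairs fall into opposite factors with probability
\[
\frac{d(d-1)}{2(2d-1)(2d-3)}\ge\frac18,
\]
and both factors then have color $1$. Every other word is of one of three kinds.
\begin{enumerate}
\item All labels are distinct. The split is uniform over $B/2$ unordered pairs of label sets. Each pair is good with probability $1/(4n_3)$.
\item One label occurs twice and the rest once. The two copies are separated with probability at least $1/2$. Given this, the split is uniform over $\frac12\binom{2d-2}{d-1}$ unordered pairs of label sets. Each pair is good with probability $1/(4n_3)$.
\item One label occurs three times and the rest once. With probability at least $1/2$, one factor receives two copies and has color $1$. Given this, the other factor is uniform over $\binom{2d-3}{d-1}$ label sets. Each has color $1$ with probability $1/(2n_3)$.
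\end{enumerate}
In each case there are $J\ge B/8$ equally likely outcomes. Different outcomes involve different label sets, so they are good independently, each with probability at least $1/(4n_3)$. By the Chernoff bound, at least $J/(8n_3)$ of them are good, except with probability
\[
\exp(-J/(32n_3))\le\exp(-B/(256n_3))\le\exp(-3.1d^2).
\]
There are at most $K^{2d}\le\exp(2.8d^2)$ words. So, except with probability $\exp(-0.3d^2)$, a random split of every word is good with probability at least $1/(16n_3)$.

There are $\binom Kd\ge B$ label sets. By the Chernoff bound again, each color is used on at most a fraction $3/(4n_3)$ of them, except with probability $n_3\exp(-B/(24n_3))\le4^d\exp(-33d^2)$. The two failure probabilities sum to less than one. Fix an assignment with both properties. It does not depend on $k$.

As $k\to\infty$, the multiset of labels of a uniformly random monomial of degree $d$ converges in distribution to that of $d$ independent uniform labels. In the limit, a label is repeated with probability at most $\binom d2/K\le1/(8n_3)$, and all sets of $d$ distinct labels are equally likely. Each color class thus has at most $(\frac78+o(1))N/n_3<n$ monomials. Distribute the uncolored monomials so that every class has exactly $n$. Good splits remain good.
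\end{proof}

\begin{theorem}[The Order $\sqrt{n_3}$ Is Attained]\label{thm:upper}
Fix $d$ and $n_3$ with $2\le n_3\le\binom{2d}{d}/(800d^2)$. For all large $k$ there is an ordering $\xi$ of the monomials of degree $d$ with the following properties.
\begin{enumerate}
\item Every $f\in R_{2d}$ satisfies $\lambda_{\xi,I}(f)\le4\sqrt{n_3}\,\|f\|$.
\item A Gaussian form satisfies $\lambda_{\xi,I}(f)\le65\sqrt{n_3}\,\lambda(f)$ with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the coloring of Lemma~\ref{lem:coloring}, and order the monomials so that entry $\ell$ of every tube has color $\ell$. Then $U_\ell$ is spanned by the monomials of color $\ell$. Write $\alpha\sim\beta$ if $x^\alpha$ and $x^\beta$ have the same color. For $f=\sum_\nu f_\nu e_\nu$, define the symmetric matrix $Y$ by
\[
Y_{\alpha,\beta}=\begin{cases}f_{\alpha+\beta}\sqrt{\pi(\alpha,\beta)}\,/\,q_{\alpha+\beta},&\alpha\sim\beta,\\0,&\text{otherwise.}\end{cases}
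\]
By \eqref{eq:split}, $e^\top Ye=f$. The matrix $Y+\|Y\|_2I$ is positive semidefinite and block diagonal with respect to the colors, so $\lambda_{\xi,I}(f)\le\|Y\|_2$. Since
\[
\|Y\|_F^2=\sum_\nu f_\nu^2/q_\nu\le16n_3\|f\|^2,
\]
this proves (1).

Now let $f$ be Gaussian. Distinct entries in one column of $Y$ involve distinct coefficients of $f$, so $\bbE Y^2$ is diagonal. By \eqref{eq:split} and Lemma~\ref{lem:variance},
\[
(\bbE Y^2)_{\alpha,\alpha}=\sum_{\beta\sim\alpha}\frac{\pi(\alpha,\beta)}{q_{\alpha+\beta}^2}\le(16n_3)^2\sum_{\beta\sim\alpha}\|e_\alpha e_\beta\|^2\le(256+o(1))\,n_3\theta^2.
\]
Theorem~\ref{thm:bbvh} with $v=4\sqrt{n_3}$ gives $\|Y\|_2\le(32+o(1))\sqrt{n_3}\,\theta$ with high probability. Statement (2) follows from the lower bound on $\lambda(f)$ in \eqref{eq:randombounds}.
\end{proof}

\begin{remark}
For any other $M\in\On$, applying $M^\top$ to each tube of this $\xi$ gives a basis whose $M$-SOS cone is $\Sigma_{\xi,I}$. So the conclusion holds for every transform, with a basis that in general no longer consists of monomials.
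\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}

Beyond degree two, Gram tensors do not need symmetry. With a suitable basis they certify an open set of forms whenever they have enough entries, and in many variables this allows a number of slices exponential in the degree. The slices cost accuracy that no choice of $M$ recovers. The factor is at least of order $\sqrt{n_3}$ on a typical form, which is sharp in the range of Theorem~\ref{thm:upper}, and at least of order $k$ in the worst case.

Three questions are left open. First, Theorem~\ref{thm:upper} stops a factor of order $d^2$ short of the threshold, and it requires $d\ge10$. In the remaining range, Theorem~\ref{thm:threshold} gives a full-dimensional cone, but we have not shown that $\omega$ can be placed in its interior. Second, we have no upper bound matching Theorem~\ref{thm:worst}. Third, the accuracy of slices of bounded size, for fixed $k$ and growing degree as in Corollary~\ref{cor:regimes}(2), is not addressed here.

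\appendix

\section{Proof of Theorem \ref{thm:threshold} for Two Slices}\label{app:two}

\begin{proof}
Let $N=2n$ and $D\le n(n+1)$. We must prove \eqref{eq:goal} for $1\le s<n$. Put $t=n-s$. The right side of \eqref{eq:goal} is $n(n+1)-t(t+1)$, and $N-r\ge2t$. By \eqref{eq:tangent}, it suffices to show that
\begin{equation}\label{eq:two}
\dim W^2\ge t(t+1)-\big(n(n+1)-D\big)\qquad\text{whenever }\dim W=2t\text{ and }1\le t<n.
\end{equation}
Lemma~\ref{lem:square} gives $\dim W^2\ge\lceil Dt^2/n^2\rceil$. If $D\le n^2$, then $D-\dim W^2\le n^2-t^2$, and \eqref{eq:two} follows.

It remains to treat $n^2<D\le n(n+1)$. This excludes $d=1$, where $D=n(2n+1)$. The ratio
\[
\frac{D}{N^2}=\prod_{i=1}^{k-1}\left(1-\frac{d^2}{(d+i)^2}\right)
\]
decreases in both $k$ and $d$, and it is below $1/4$ at $(k,d)=(2,7)$, $(3,4)$, $(4,3)$ and $(9,2)$. Of the pairs that remain, four have $N$ even and $D\le n(n+1)$.

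\begin{itemize}
\item For $(k,d)=(2,5)$ we have $n=3$ and $D=11$. For $t=1,2$ the lemma gives $2,5$, and \eqref{eq:two} requires $1,5$.
\item For $(k,d)=(3,3)$ we have $n=5$ and $D=28$. For $t=1,\dots,4$ the lemma gives $2,5,11,18$, and \eqref{eq:two} requires $0,4,10,18$.
\item For $(k,d)=(8,2)$ we have $n=18$ and $D=330$. The lemma gives $t^2+t^2/54$, which exceeds the required $t^2+t-12$ by $(18-t)(36-t)/54$.
\item For $(k,d)=(7,2)$ we have $n=14$ and $D=210=n(n+1)$. This case needs a finer count.
\end{itemize}

In the last case we must show that $\dim W^2\ge w(w+2)/4$, where $w=\dim W$. Passing to the span of leading monomials preserves $w$ and does not increase $\dim W^2$. After a generic change of variables, that span is strongly stable \cite[Section 15.9]{Eis}, meaning that it is closed under lowering the index of a variable in a monomial. We may therefore assume that $W$ is spanned by all $x_ix_j$ with $i\le j\le a$, together with the $x_ix_j$ with $i\le b_j$ for each $j>a$. Here $a\le7$, $0\le b_j\le\min(a,6)$, and $w=\binom{a+1}{2}+\sum_jb_j$.

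Let $c_i$ count the quartic monomials that have exactly $i$ unordered factorizations into two monomials of $W$. No monomial has more than three, so $c_1+2c_2+3c_3=\binom{w+1}{2}$ and
\[
\dim W^2=c_1+c_2+c_3=\frac12\left(\binom{w+1}{2}+c_1-c_3\right).
\]
A monomial has three factorizations exactly when it is squarefree and all six of its quadratic divisors lie in $W$. Hence $c_3=\binom a4+\sum_j\binom{b_j}{3}$. The following monomials have exactly one factorization: $x_i^3x_{i'}$ with $i,i'\le a$, and, for $j>a$, both $x_i^3x_j$ with $i\le b_j$ and $x_ix_{i'}x_j^2$ with $i\le i'\le b_j$. Thus
\[
c_1-c_3\ge a^2-\binom a4+\sum_{j>a}\left(b_j+\binom{b_j+1}{2}-\binom{b_j}{3}\right).
\]
For $a\le7$ we have $a^2-\binom a4\ge\frac12\binom{a+1}{2}$, and for $b\le6$ we have $\binom{b+1}{2}\ge\binom b3$. So $c_1-c_3\ge w/2$, and $\dim W^2\ge w(w+2)/4$.
\end{proof}

\end{document}
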